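# Advanced Composition by Random Restrictions

Claude

*Autonomous unpublished manuscript*

### Pointwise Proofs, Close Calls, Shared Noise

## Abstract

The advanced composition theorem charges for every private computation that an algorithm performs, even when few of them affect the output. Coupling proofs and the target-charging technique avoid many of these charges. However, they reach the square-root rate only after the algorithm has been rewritten as a sequence of separately private steps.

We prove a composition theorem that needs no such sequence. Take any function of independent $\epsilon$-differentially private results, with $\epsilon\le1/5$, and restrict it to the box spanned by two independent runs. Suppose that with high probability its value there is certified by $K$ coordinates, and that the certificates do not overlap. Then the privacy cost is that of $K$ mechanisms at level $O(\epsilon)$.

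A general form of this theorem has three consequences, each for sufficiently small $\epsilon$.

1. If the output has $H$ bits and each output value is recognized by a constant-depth circuit of size $s$, the cost scales as $\epsilon\sqrt H\,\mathrm{polylog}(s)$.
2. Any function of Laplace-noised queries pays only for its close calls, which can be counted by a non-relational accuracy proof.
3. Sparse Vector keeps its square-root rate when adaptive tests of bounded width or bounded depth reuse the same hidden private results.

## 1 Introduction

Differential privacy [9] is usually proved by composition. By the advanced composition theorem [10], $n$ mechanisms at level $\epsilon$ together cost about $\epsilon\sqrt{n\ln(1/\delta)}$. This bound allows all $n$ results to be published. Many algorithms publish far less, and are far more private. Sparse Vector and private selection are the standard examples.

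Approximate couplings explain such savings through *pointwise equality* [2]: each output gets its own coupling, which pays only for the samples that matter to that output. Barthe, Fong, Gaboardi, Grégoire, Hsu and Strub [1] set out to combine this principle with advanced composition, accuracy assertions and adaptive adversaries. Their proof groups the iterations of a loop into blocks, argues pointwise within a block, and composes the blocks. They close by asking for a treatment of concentrated privacy, and for a closer connection between accuracy proofs and privacy proofs.

The most general later method we know is the target-charging technique of Cohen and Lyu [7]. It handles arbitrary private mechanisms, and charges only when a result lands in a designated target. It also works step by step, and each step inspects one result. Three situations remain outside these methods.

- *No sequence of steps.* An output may be easy to recognize, although we know no way to find it by a few private steps.
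- *Joint tests.* A test may read many private results, or all of them.
- *Shared noise.* The same hidden results may be reused in many adaptively chosen joint tests.

We handle these situations with one theorem. After presenting a running example (§2) and some background (§3), we develop the following results.

- **Shadow couplings (§4).** Each sample is paired with a second sample, its *shadow*. The unordered pair has the same distribution on two adjacent databases, so the privacy loss lies entirely in the choice between its two members.
- **Advanced composition without an order (§5).** The pairs span a box. If this box can be partitioned into faces on which the output is constant, only the coordinates fixed by the actual face are charged. The hypothesis concerns one database at a time, and its worst-case form gives concentrated privacy.
- **A pointwise rule at the square-root rate (§6).** Suppose that the output has $H$ bits, and that each output value is recognized by a circuit of depth $D+1$ and size $s$ over predicates of single $\epsilon$-private results. For fixed $D$, the privacy cost is
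$$O\Big(\epsilon\,(\log s)^D\sqrt{(H+\ln(1/\delta))\ln(1/\delta)}\Big)$$
whenever this quantity is at most a small constant and $\delta\le1/2$. For polynomial-size circuits and short outputs, this replaces the factor $\sqrt n$ of composition by $\mathrm{polylog}(n)$. Neither the exponent $D$ nor the factor $\sqrt H$ can be improved.
- **Privacy from accuracy alone (§7).** For any function of Laplace-noised queries with $\epsilon\le1/22$, it suffices to bound the number of samples that can affect the output within distance $1/\epsilon$ of the noisy vector.

We prove the running example private in §8, and discuss related work and limitations in §9 and §10.

## 2 Motivating example

A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if, for all adjacent databases $d,d'$ and all sets $E$ of outputs,
$$\Pr[\mathcal M(d)\in E]\le e^\epsilon\Pr[\mathcal M(d')\in E]+\delta .$$
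Adjacency is symmetric. We say *$\epsilon$-private* when $\delta=0$. Throughout, we write
$$\mathsf{AC}(v,\delta)\triangleq v/2+\sqrt{2v\ln(1/\delta)} .$$
In this notation, the composition of $K$ mechanisms that are $\gamma$-private is $(\mathsf{AC}(K\gamma^2,\delta),\delta)$-differentially private [5].

Our example is *Shared Sparse Vector* ($\mathsf{SSV}$), shown in Figure 1. It runs a pool of private mechanisms once and hides the results. A stateful adversary $\mathcal A$ then submits Boolean tests on the pool. It sees every answer, until $k$ tests have succeeded.

```
SSV(k, T, d) :=
  for i = 1..n do y[i] <-$ M_i(d);
  t <- 0; l <- [];
  while t < T and |l| < k do
    phi <- A(l);
    if phi(y) then l <- t :: l;
    t <- t + 1;
  return l
```
*Figure 1: Shared Sparse Vector.*

For instance, the pool may hold private scores for many models on many tasks. One test may compare two scores. Another may ask whether some model exceeds a threshold on every task. The algorithm adds no threshold noise and never refreshes the pool.

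**Theorem 1.** *Let the mechanisms in the pool be $\epsilon$-private and run independently, and let $\delta\in(0,1)$. Then $\mathsf{SSV}$ is $(\mathsf{AC}(K\gamma^2,\delta),2\delta)$-differentially private in each of the following cases.*

*(a) Each test is an arbitrary predicate of at most $w$ results, $w\epsilon\le1/85$, and*
$$\gamma=39w\epsilon,\qquad K=k+\lceil\log_2(1/\delta)\rceil .$$

*(b) Each test is a circuit of depth at most $D$ and size at most $s$ over predicates of single results, $\lambda\epsilon\le1/10$, and*
$$\gamma=5\lambda\epsilon,\qquad K=\lceil k\log_2(T+1)+\log_2(1/\delta)\rceil .$$
*Here $\lambda=c_D(\log_2(2sT))^D$, and $c_D$ depends only on $D$.*

Part (a) does not depend on $n$ or $T$. A test of width $w$ on *fresh* results is $w\epsilon$-private, so up to constants we match the target-charging bound for fresh tests. The case $w=1$ follows from [7]. After conditioning on the threshold noise, that case includes the running example of [1].

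For larger $w$, failed tests make the hidden results dependent, and we can no longer analyze them one at a time. In part (b), every test may read the entire pool.

## 3 Background

### 3.1 Pools and privacy

A *pool* is a finite family $\mathcal M_1,\dots,\mathcal M_n$ of mechanisms with countable ranges $A_i$, run independently. We study outputs $f(Y,\omega)$, where $Y$ is the vector of results and $\omega$ is an independent source of coins. We omit $\omega$ when $f$ is deterministic.

The pool may be arbitrarily large and may be evaluated lazily. This covers mechanisms chosen adaptively from a finite family: include one copy for each round and each possible choice. We take adversaries to be deterministic, since an $(\epsilon,\delta)$ bound survives averaging over their coins.

The discrete Laplace distribution $\mathcal L_\epsilon(x)$, for $x\in\mathbb Z$, gives each integer $a$ probability proportional to $e^{-\epsilon|a-x|}$. A *Laplace pool* has $\mathcal M_i(d)=\mathcal L_\epsilon(q_i(d))$, where each $q_i$ is integer-valued and changes by at most $1$ between adjacent databases.

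The Rényi divergence of order $\alpha>1$ is
$$D_\alpha(P\|Q)=\tfrac1{\alpha-1}\ln\sum_a P(a)^\alpha Q(a)^{1-\alpha}.$$
It does not increase under post-processing. A mechanism is *$\rho$-zero-concentrated differentially private* [5] if its output distributions on adjacent databases satisfy $D_\alpha\le\alpha\rho$ for every $\alpha>1$.

### 3.2 Random restrictions

A *$\theta$-random restriction* leaves each Boolean variable free with probability $\theta$, independently, and sets the other variables uniformly at random. Following Rossman [23], a Boolean function is *$\lambda$-critical*, for $\lambda\ge1$, if for every $\theta$ and every integer $t\ge0$ its $\theta$-random restriction has decision-tree depth at least $t$ with probability at most $(\theta\lambda)^t$.

Our circuits have AND and OR gates of unbounded fan-in, with negations only at the inputs. Their size is the number of wires. We use the following consequence of Håstad's switching lemmas [14, 15].

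**Theorem 2** (see [23, 13]). *For every $D\ge1$ there is a constant $c_D\ge1$ such that every circuit of depth at most $D+1$ and size at most $s$, where $s\ge2$, computes a $c_D(\log_2s)^D$-critical function.*

We call a set $E\subseteq\prod_iA_i$ *$\lambda$-critical* if, for every choice of values $u_i^0,u_i^1\in A_i$, the Boolean function
$$z\mapsto\mathbf 1\big[(u_1^{z_1},\dots,u_n^{z_n})\in E\big]$$
is $\lambda$-critical. This substitution turns a predicate of a single result into a literal or a constant. Theorem 2 therefore applies to circuits whose inputs are such predicates.

## 4 Shadow couplings

An approximate lifting relates samples drawn on two different databases. Our couplings instead relate two samples drawn on the same database. The adjacent database enters through a small antisymmetric reweighting.

**Definition 3.** A *shadow coupling* of a distribution $P$ on $A$ is a symmetric distribution $m$ on $A\times A$ whose marginals are $P$. It has *rate $\gamma$ for $Q$* if there is a function $b$ such that
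$$b(a,a')=-b(a',a),\qquad |b(a,a')|\le\tanh\gamma,\qquad Q(a)=\sum_{a'}m(a,a')\big(1+b(a,a')\big).$$

The two distributions $m$ and $m(1+b)$ have first marginals $P$ and $Q$, and they induce the same distribution on unordered pairs. We will use the elementary bound $\operatorname{artanh}\eta\le1.1\eta$ for $0\le\eta\le1/2$.

The first construction works for every private mechanism.

**Lemma 4 (Independent shadows).** *Let $0<\theta\le1$ and $\epsilon\le\theta/5$. Draw $Y\sim P$. With probability $\theta$ let $Y'$ be an independent draw from $P$, and otherwise let $Y'=Y$. The law of $(Y,Y')$ has rate $9\epsilon/(4\theta)$ for every $Q$ with $e^{-\epsilon}P\le Q\le e^\epsilon P$.*

*Proof.* On the support of $P$, put $g=Q/P$ and $b(a,a')=(g(a)-g(a'))/\theta$. Off the diagonal, $m(a,a')=\theta P(a)P(a')$. Hence
$$\sum_{a'}m(a,a')b(a,a')=P(a)(g(a)-1)=Q(a)-P(a).$$
Moreover $|b|\le(e^\epsilon-e^{-\epsilon})/\theta\le2.02\epsilon/\theta<1/2$, and $1.1\cdot2.02<9/4$. ∎

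For Laplace noise, the shadow can also be kept near the sample.

**Lemma 5 (Local shadows).** *Let $\epsilon\le1/22$ and $r=\lfloor1/\epsilon\rfloor$. The distribution $P=\mathcal L_\epsilon(x)$ has a shadow coupling that is supported on $|a-a'|\le r$ and has rate $12\epsilon$ for every $\mathcal L_\epsilon(x')$ with $|x-x'|\le1$.*

*Proof.* For $1\le|a-a'|\le r$, let
$$m(a,a')=\frac{\min(P(a),P(a'))}{2r}.$$
Row $a$ then has mass at most $P(a)$, and we place the remainder on the diagonal. For $x'=x$ take $b=0$. By reflection about $x$, it remains to treat $Q(a)=P(a-1)$.

Let $c_j=2(r-j)/(r(r+1))$ for $0\le j\le r$. These weights sum to $1$, and $c_r=0$. For each $a$ and each $j<r$, send mass $c_jP(a)$ from $a$ to $a+j+1$, and from there to $a+1$. This transforms $P$ into $Q$. For $1\le j\le r$, the net flow from $a$ to $a+j$ is
$$J(a,a+j)=c_{j-1}P(a)-c_jP(a-1).$$
Extend $J$ antisymmetrically. Set $b(a,a')=J(a',a)/m(a,a')$ for $1\le|a-a'|\le r$, and $b=0$ elsewhere. The net inflow at $a$ is $Q(a)-P(a)$, which gives the marginal condition.

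Since $|P(a)-P(a-1)|\le(e^\epsilon-1)P(a)$,
$$|J(a,a+j)|\le\frac{2P(a)}{r(r+1)}\Big(1+(r-j)(e^\epsilon-1)\Big)\le\frac{2P(a)\,e^{\epsilon(r-j)}}{r(r+1)} .$$
Also $m(a,a+j)\ge P(a)e^{-\epsilon j}/(2r)$. Therefore
$$|b|\le\frac{4e^{\epsilon r}}{r+1}\le4e\epsilon<\frac12 ,$$
and $1.1\cdot4e<12$. ∎

In both lemmas, the coupling depends only on $P$ and serves for all adjacent databases.

## 5 Advanced composition

Fix adjacent databases $d,d'$, and write $P_i=\mathcal M_i(d)$ and $Q_i=\mathcal M_i(d')$. Let $m_i$ be a shadow coupling of $P_i$ with rate $\gamma_i$ for $Q_i$. Draw the pairs $(Y_i,Y_i')\sim m_i$ independently of each other and of $\omega$. They span the *box*
$$B=\prod_i\{Y_i,Y_i'\}.$$
A coordinate is *live* if $Y_i\ne Y_i'$. A *face* of $B$ is a subset obtained by fixing some live coordinates. By symmetry, $Y$ is uniform on $B$ given $B$.

**Definition 6.** A *certificate scheme* for $f$ consists of:

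1. a random variable $W$, the *view*, which determines $B$ and $\omega$, and given which $Y$ is uniform on $B$;
2. a partition of $B$ into faces, determined by $W$, such that $f(\cdot,\omega)$ is constant on each face.

The *cost* of the scheme is $V=\sum_i\gamma_i^2$, where the sum runs over the coordinates fixed by the face containing $Y$.

A scheme is used only in the analysis. It may depend on $d$ and need not be efficient.

**Theorem 7 (Advanced composition without an order).** *Suppose that a certificate scheme satisfies $\Pr[V>v]\le\beta$, where $v>0$. Let $\mu$ and $\mu'$ be the output distributions of $f$ on $d$ and $d'$. Then for every $\delta\in(0,1)$ and every set $E$ of outputs,*
$$\mu(E)\le e^{\mathsf{AC}(v,\delta)}\mu'(E)+\delta+\beta .$$
*If $\beta=0$, then also $D_\alpha(\mu\|\mu')\le\alpha v/2$ for every $\alpha>1$.*

*Proof.* We first generate the run on $d'$ from the same view. Draw $W$ from its original distribution. Independently for each live coordinate, with values $\{a,a'\}$, select $a$ with probability
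$$q_i(a)=\tfrac12\big(1+b_i(a,a')\big).$$
The selected value and its partner then have law $m_i(1+b_i)$. Since the selection uses $W$ only through $B$, the selected point has law $\prod_iQ_i$ and is independent of $\omega$. Applying $f$ to it gives $\mu'$.

Now fix $W$. Let $p$ be the uniform distribution on $B$, and let $q=\prod_iq_i$. The two probabilities of $q_i$ have the form $e^{\pm\sigma_i}/(2\cosh\sigma_i)$ with $0\le\sigma_i\le\gamma_i$. For $\alpha>1$, the bound $\cosh u\le e^{u^2/2}$ gives
$$Z_i\triangleq\sum_a2^{-\alpha}q_i(a)^{1-\alpha}=(\cosh\sigma_i)^{\alpha-1}\cosh\big((\alpha-1)\sigma_i\big)\le e^{\alpha(\alpha-1)\gamma_i^2/2}.$$

Define a third product distribution $\tau$ on $B$ by $\tau_i(a)=2^{-\alpha}q_i(a)^{1-\alpha}/Z_i$. If a face $F$ fixes the set $S$ of coordinates, then
$$p(F)^\alpha q(F)^{1-\alpha}=\tau(F)\prod_{i\in S}Z_i .$$
The faces of the scheme partition $B$, so $\sum_F\tau(F)=1$. This is the step that replaces the martingale in the usual proof of advanced composition.

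Let $F$ now denote the face containing $Y$, and put $L=\ln(p(F)/q(F))$. Summing over faces and averaging over $W$ yields
$$\mathbb E\Big[\exp\big((\alpha-1)L-\alpha(\alpha-1)V/2\big)\Big]\le1. \tag{1}$$

The view has the same distribution in both runs. Thus $e^L$ is the likelihood ratio of the pair $(W,F)$, and this pair determines the output. If $\beta=0$, the Rényi bound follows from (1) by post-processing.

In general, take $\alpha-1=\sqrt{2\ln(1/\delta)/v}$. By (1) and Markov's inequality,
$$\Pr\big[L>\mathsf{AC}(v,\delta),\ V\le v\big]\le\exp\Big(\tfrac{\alpha(\alpha-1)v}2-(\alpha-1)\mathsf{AC}(v,\delta)\Big)=\delta .$$
So $L\le\mathsf{AC}(v,\delta)$ except with probability $\delta+\beta$. The event that this inequality holds and the output lies in $E$ has probability at most $e^{\mathsf{AC}(v,\delta)}\mu'(E)$. ∎

In particular, suppose that all rates equal $\gamma$ and that, on every database, at most $K$ coordinates are fixed. Then the output is $(K\gamma^2/2)$-zero-concentrated differentially private. Lemma 4 with $\theta=1$ gives $\gamma=9\epsilon/4$.

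A decision tree that computes $f$ on the box is one source of schemes, since its leaves are faces. The theorem also accepts partitions that do not come from a tree. It does need the faces to be disjoint.

**Proposition 8.** *For every $h$, there are a pool of $\epsilon_h$-private bits and a Boolean function $f$ with the following properties. Every input has $2^h$ coordinates that determine the value of $f$, and $2^h\epsilon_h^2\to0$. Yet the outputs on two adjacent databases have total variation distance at least $0.15$.*

*Proof.* Let $f$ be the recursive majority of three, of height $h$. Following two agreeing children at each gate gives a certificate of size $2^h$.

Let the bits be fair on $d$ and have mean $(1+\eta)/2$ on $d'$, where $\eta=0.3\cdot1.45^{-h}$. We may take $\epsilon_h=2\eta$, and $1.45^2>2$. A majority gate maps bias $u$ to $(3u-u^3)/2$. This map is increasing on $[0,1]$ and is at least $1.45u$ for $u\le0.3$. So the output is fair on $d$ and has bias at least $0.3$ on $d'$. ∎

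## 6 Pointwise privacy

Since Theorem 7 needs no common order, each output can have its own decision tree. Faces that belong to different outputs are automatically disjoint. This gives a counterpart of pointwise equality at the square-root rate.

We first describe independent shadows in terms of restrictions. Draw the following, all independently:

- two samples $U_i^0,U_i^1\sim P_i$ for each $i$;
- a uniform point $z\in\{0,1\}^n$;
- a set $\Lambda$ that contains each coordinate with probability $\theta$.

Put $Y_i=U_i^{z_i}$. Put $Y_i'=U_i^{1-z_i}$ for $i\in\Lambda$, and $Y_i'=Y_i$ otherwise. These pairs have the law in Lemma 4. Given $U$, the box is the image of a $\theta$-random restriction of the cube, with free set $\Lambda$.

**Theorem 9 (Pointwise rule).** *Let $f$ be a deterministic function of a pool of $\epsilon$-private mechanisms. Suppose that:*

1. *for every output $o$, the set $\{y:f(y)=o\}$ is $\lambda$-critical, where $\lambda\epsilon\le1/10$;*
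2. *on every database, some set of at most $2^H$ outputs has probability at least $1-\beta$.*

*Then for every $\delta\in(0,1)$, the output is $(\mathsf{AC}(25\lambda^2\epsilon^2K,\delta),\,2\delta+\beta)$-differentially private, where $K=\lceil H+\log_2(1/\delta)\rceil$.*

*Proof.* Use independent shadows with $\theta=1/(2\lambda)$. By Lemma 4 they have rate $5\lambda\epsilon$.

Let the view be $B$. For each output $o$, choose a decision tree of minimum depth for the indicator of $f=o$ on $B$. Its accepting leaves partition $f^{-1}(o)\cap B$ into faces. Together, over all $o$, these faces form a certificate scheme.

For a fixed $o$, condition on $U$ and apply criticality. The tree for $o$ has depth at least $K$ with probability at most $2^{-K}$. By a union bound, all of the $2^H$ likely outputs have trees of depth less than $K$, except with probability $2^{H-K}\le\delta$. The actual output is one of them except with probability $\beta$. Now apply Theorem 7 with $v=25\lambda^2\epsilon^2K$ and failure probability $\delta+\beta$. ∎

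The second hypothesis is an accuracy statement, and its set of outputs may depend on the database. It holds with $\beta=0$ whenever the output has $H$ bits. With Theorem 2, we obtain the bound stated in §1.

The absence of an order matters here. The standard way to merge the separate trees into one tree gives depth $K^2$, which would cancel the square root.

Each of the two main factors is necessary. Publishing $H$ randomized responses requires the factor $\sqrt H$. For the other factor, there are circuits of depth $D+1$ and size $\exp(O_D(\epsilon^{-1/D}))$ that distinguish independent bits of bias $\epsilon$ from independent bits of bias $-\epsilon$ with constant advantage; see [18] and the constructions cited there. Thus one output bit can already amplify the privacy loss by $\Omega_D((\log s)^D)$.

## 7 Accuracy-dependent privacy

In this section the pool is a Laplace pool, $\epsilon\le1/22$, and $r=\lfloor1/\epsilon\rfloor$. Local shadows allow us to state the hypothesis of Theorem 7 as a property of one ordinary execution.

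### 7.1 Close calls

Let $f$ be deterministic. Coordinate $i$ is a *close call at $y$* if there are points $u,u'\in\mathbb Z^n$, both within $\ell_\infty$-distance $r$ of $y$, that differ only in coordinate $i$ and satisfy
$$f(u)=f(y)\ne f(u').$$
For example, let $f$ return the set of the $k$ largest samples. Then a sample more than $2r$ below the $k$-th largest is not a close call.

**Theorem 10.** *Let $f$ be any function of the pool, and let $K\ge1$. Suppose that on database $d$, the noisy vector has more than $K$ close calls with probability at most $\beta$. Then for every adjacent $d'$, every $\delta\in(0,1)$ and every set $E$, the output distributions on $d$ and $d'$ satisfy*
$$\mu(E)\le e^{\mathsf{AC}(144\epsilon^2K,\delta)}\mu'(E)+\delta+\beta .$$

*Proof.* Use the shadows of Lemma 5, with view $B$. Call $i$ *pivotal for $o$* if two points of $B$ differ only in coordinate $i$ and exactly one of them has output $o$.

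On $B$, the indicator of $f=o$ depends only on the coordinates that are pivotal for $o$. Fixing these coordinates therefore partitions $f^{-1}(o)\cap B$ into faces, and we obtain a certificate scheme.

Every point of $B$ is within distance $r$ of $Y$. So every coordinate that is pivotal for $f(Y)$ is a close call at $Y$. Apply Theorem 7 with $v=144\epsilon^2K$. ∎

This yields a proof rule whose only premise is in the accuracy logic $\mathsf{aHL}$ [3]. Let $c$ be a terminating program that is deterministic apart from the pool and accesses the database only through the pool. We require that each choice of which sample to read is determined by the public inputs and the preceding branch outcomes. Given those outcomes, every guard is a fixed predicate of the samples.

Instrument $c$ with a ghost set $C$, obtaining $\hat c$. Whenever an executed guard is not constant within distance $r$ of the sample vector, add to $C$ the samples on which it depends. At the end, add the samples on which the output expression depends. The rule is
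$$\frac{\vdash_\beta\hat c:\Phi\Longrightarrow|C|\le K}{\vdash c\sim_{\langle\mathsf{AC}(144\epsilon^2K,\delta),\ \delta+\beta\rangle}c:\ \Phi\langle1\rangle\wedge\mathsf{Adj}\Longrightarrow\mathit{out}\langle1\rangle=\mathit{out}\langle2\rangle}\quad[\text{Close}]$$
The premise says that, from any memory satisfying $\Phi$, the bound on $|C|$ fails with probability at most $\beta$. The assertion $\mathsf{Adj}$ says that the databases are adjacent and all other inputs are equal.

**Proposition 11.** *The rule* [Close] *is sound.*

*Proof.* Let $f$ return the branch history together with the output. Let $u,u'$ witness a close call $i$ at $y$.

If their histories differ, consider the first guard on which they disagree. That guard is executed on $y$, depends on $i$, and is not constant within distance $r$ of $y$. If their histories agree, the output expression depends on $i$. In both cases $i\in C$.

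Theorem 10 now bounds the divergence between the two output distributions. Such a bound is equivalent to the approximate lifting of equality on outputs [1, 4]. ∎

### 7.2 Between Thresholds with shared noise

A bound on close calls can also be enforced at run time. The next algorithm extends Between Thresholds [6] to joint tests on a shared pool. A test consists of a set $S$ of at most $w$ coordinates and an integer-valued function $\varphi$ of $y_S$ that is $1$-Lipschitz in $\ell_\infty$.

```
for i = 1..n do y[i] <-$ Lap_eps(q_i(d));
O <- {};
repeat at most T times, while |O| < k:
  (S, phi) <- A(answers so far);
  G <-$ geometric, with Pr[G >= j] = exp(-j/r) for j = 0, 1, ...;
  if |phi(y[S])| <= G then { O <- O union S; answer y[S] }
  else answer sign(phi(y[S]))
```

Each sample is charged once, however many close tests use it.

**Theorem 12.** *For every $\delta\in(0,1)$, this algorithm is $(\mathsf{AC}(144\epsilon^2K,\delta),2\delta)$-differentially private, where $K=5(k+w+w\ln(1/\delta))$.*

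*Proof.* Use local shadows, and let the view consist of $B$ and all the gaps $G_t$. We simulate the transcript by a decision tree.

At step $t$, consider the interval $[\min\varphi,\max\varphi]$ over the current face, and let $a_t$ be its distance from $0$. If $G_t<a_t$, the answer is a sign that the tree already knows. Otherwise, call the step *undecided*. The tree then queries the $n_t\le w$ coordinates of $S$ that it has not yet queried. Let $N$ be the total number of queries.

Call the step a *hit* if $G_t\ge|\varphi(Y_S)|$. The box has diameter at most $r$, so
$$a_t\le|\varphi(Y_S)|\le a_t+r .$$
Hence every hit is undecided. Moreover, given $Y$, $B$ and the earlier gaps, an undecided step is a hit with probability at least $1/e$.

Every member of $O$ has been queried, so a hit adds at least $n_t$ elements to $O$. It follows that $\sum_{\text{hits}}n_t\le k+w$.

Put $u=n_t/w\in[0,1]$ and
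$$X_t=\tfrac u5\,\mathbf 1[\text{undecided}]-u\,\mathbf 1[\text{hit}].$$
Given $Y$, $B$, the earlier gaps, and that the step is undecided, the expectation of $e^{X_t}$ is at most
$$e^{u/5}\Big(1-\frac{1-e^{-u}}e\Big)\le\exp\Big(\frac u5-\frac{(1-1/e)\,u}e\Big)\le1 .$$
On other steps $X_t=0$. Therefore $\mathbb E\exp(\sum_tX_t)\le1$, which gives $\mathbb E\,e^{N/(5w)}\le e^{(k+w)/w}$. By Markov's inequality, $\Pr[N>K]\le\delta$. Theorem 7 completes the proof. ∎

## 8 Proving privacy for $\mathsf{SSV}$

We now prove Theorem 1. Fix a deterministic adversary.

**Tests of bounded depth.** An output is determined by the positions of at most $k$ successful tests, so there are at most $(T+1)^k$ outputs. Each output determines the sequence of tests. The event that it occurs is thus a conjunction of at most $T$ tests or negated tests. This is a circuit of depth at most $D+1$ and size at most $2sT$. Part (b) follows from Theorems 2 and 9, with $H=k\log_2(T+1)$ and $\beta=0$.

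For part (a), we must avoid the union bound over outputs. We adapt Razborov's encoding proof of the switching lemma [22] to the whole interaction.

**The decision tree.** Use the variables $U,z,\Lambda$ of §6, with $\theta=1/(16w+1)$. Since $\theta\ge1/(17w)$ and $w\epsilon\le1/85$, Lemma 4 gives rate $39w\epsilon$. Condition on $U$. Each test is now a Boolean function of at most $w$ bits of $z$.

The tree knows $\Lambda$ and the bits of $z$ outside $\Lambda$, and it simulates the interaction. When a test reads the set $S$, let $I$ be the set of coordinates of $S\cap\Lambda$ that have not been queried.

- If $I$ is empty, or if no assignment to $I$ makes the test true, the answer is known. The tree makes no query.
- Otherwise, call the test *open*. The tree queries all of $I$ and computes the answer.

Let the view consist of $U$, $\Lambda$, and the bits $z_i$ of the coordinates that are not live. Given the view, the remaining bits are uniform and correspond bijectively to the points of $B$. So the leaves of the tree form a certificate scheme. The face containing $Y$ fixes at most $N$ coordinates, where $N$ is the number of queries.

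**Encoding.** Consider a pair $(z,\Lambda)$ with $N=j$. Let $I_1,I_2,\dots$ be the disjoint sets queried at the open tests. Let $\pi_\ell$ be the lexicographically first assignment to $I_\ell$ that makes the $\ell$-th open test true, with its other bits taken from $z$.

Obtain $z^*$ from $z$ by overwriting each $I_\ell$ with $\pi_\ell$, and let $\Lambda^*=\Lambda\setminus\bigcup_\ell I_\ell$. Then
$$\Pr[(z,\Lambda)]=\Big(\frac\theta{1-\theta}\Big)^j\Pr[(z^*,\Lambda^*)]=(16w)^{-j}\Pr[(z^*,\Lambda^*)]. \tag{2}$$

We also write an advice word, following the order of the tests.

- For each successful test that is not open, write a *skip* letter.
- For each open test, write one letter for each queried coordinate. It gives the position of the coordinate in $S$, its bit in $z$, and whether it is the last coordinate queried for this test. There are at most $4w$ such letters.

There are at most $k$ skips, and we pad the end of the word to have exactly $k$. The number of possible words is at most $\binom{k+j}j(4w)^j$.

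**Decoding.** We claim that $z^*$, $\Lambda^*$ and the advice determine $(z,\Lambda)$. The decoder runs the adversary and keeps a point $\tilde z$, initially $z^*$. The invariant is that it has reproduced all answers so far, and that $\tilde z$ equals $z$ except that $\pi_\ell$ is still written on $I_\ell$ for each open test yet to come.

A test that is not open has the same value on $\tilde z$ as on $z$. Indeed, the two points differ only on unqueried coordinates of $\Lambda$, and those cannot change its value.

The $\ell$-th open test is true on $\tilde z$. Indeed, it reads $\pi_\ell$ on $I_\ell$, and it reads no coordinate of a later set.

So if the current test is false on $\tilde z$, it is not open and its answer is false. If it is true on $\tilde z$, the decoder reads the next letter. A skip means that the test is not open and its answer is true. Otherwise, the letters identify $I_\ell$ and its original bits. The decoder restores these bits and evaluates the test again. In every case the invariant is preserved. At the end, $\tilde z=z$ and $\Lambda=\Lambda^*\cup\bigcup_\ell I_\ell$.

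**Applying advanced composition.** The encoding is injective, so summing (2) gives
$$\Pr[N=j]\le\binom{k+j}j\,4^{-j}\le2^{k-j}.$$
Hence $\Pr[N>K]\le2^{k-K}\le\delta$, for every value of $U$. Theorem 7, with $v=K\gamma^2$ and $\beta=\delta$, proves part (a). ∎

The order $w\epsilon\sqrt k$ cannot be improved. Let the pool consist of bits with mean $1/4$ on $d$ and $e^\epsilon/4$ on $d'$, and test conjunctions of disjoint blocks of $w$ bits. The success rates differ by the factor $e^{w\epsilon}$. The time of the $k$-th success has relative standard deviation at most $1/\sqrt k$. For large $n$ and $T$, that time distinguishes the databases once $w\epsilon\sqrt k$ is a large constant.

## 9 Related works

**Verification.** Our starting point is the logic of Barthe et al. [1]. Barthe, Espitau, Hsu, Sato and Strub [4] prove advanced composition for symmetric liftings. Sato et al. [24] develop span-liftings for Rényi and concentrated privacy. These composition principles follow the sequential structure of a program and have relational premises. Theorem 7 needs no order, and the premise of [Close] is non-relational.

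**Sparse Vector and selection.** The idea of paying only for borderline rounds appears in Hardt and Rothblum [12] and in Kaplan, Mansour and Stemmer [17]. Cohen and Lyu [7] extend it to arbitrary private mechanisms, and theirs is the closest work to ours. They allow a hidden result to be revisited, but their tests inspect results individually. The last step of Theorem 12, where an undecided test is a hit with constant probability, is their charging idea. Zhu and Wang [26] give Rényi bounds for Sparse Vector, Liu and Talwar [19] treat selection from private candidates, and Qiao, Su and Zhang [21] analyze one-shot top-$k$ selection directly.

**Sources of the method.** Pairing a sample with a ghost sample is classical in learning theory, and conditioning on the pairs underlies the framework of Steinke and Zakynthinou [25]. The reduction of private mechanisms to biased coins is due to Kairouz, Oh and Viswanath [16]. Evaluating a subcube partition under several product measures appears in Friedgut, Kahn and Wigderson [11]. The inequality of O'Donnell and Servedio [20] is a first-moment analogue of Theorem 7 for decision trees.

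The *coin problem* asks how small a bias a weak circuit can detect; see Cohen, Ganor and Raz [8] and Limaye et al. [18]. Those results bound the additive advantage of one circuit. Theorem 9 gives a multiplicative bound for every union of output events, with square-root dependence on the output length.

## 10 Concluding remarks

We have shown that advanced composition need only charge the coordinates of a certificate on a random box, provided that certificates do not overlap. Switching lemmas then become composition theorems, and bounds on close calls become privacy proofs.

The results have limits. The mechanisms in a pool are independent and purely private. We have not optimized the constants or mechanized the rules. The criterion is sufficient but not necessary: the parity of many nearly fair bits reveals almost nothing, yet its certificates fix every live coordinate. Proposition 8 also shows that small overlapping certificates do not suffice.

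In particular, we do not show that every pointwise coupling proof can be upgraded to the square-root rate, and we do not treat the large margin mechanism raised in [1]. It would be interesting to know whether an algorithm with small overlapping certificates can always be modified, at little cost in accuracy, to attain that rate.

## References

[1] G. Barthe, N. Fong, M. Gaboardi, B. Grégoire, J. Hsu, P.-Y. Strub. Advanced probabilistic couplings for differential privacy. CCS 2016.

[2] G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu, P.-Y. Strub. Proving differential privacy via probabilistic couplings. LICS 2016.

[3] G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu, P.-Y. Strub. A program logic for union bounds. ICALP 2016.

[4] G. Barthe, T. Espitau, J. Hsu, T. Sato, P.-Y. Strub. ⋆-Liftings for differential privacy. ICALP 2017.

[5] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

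[6] M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA 2017.

[7] E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023.

[8] G. Cohen, A. Ganor, R. Raz. Two sides of the coin problem. RANDOM 2014.

[9] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.

[11] E. Friedgut, J. Kahn, A. Wigderson. Computing graph properties by randomized subcube partitions. RANDOM 2002.

[12] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[13] P. Harsha, T. Molli, A. Shankar. Criticality of AC⁰-formulae. CCC 2023.

[14] J. Håstad. Almost optimal lower bounds for small depth circuits. STOC 1986.

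[15] J. Håstad. On the correlation of parity and small-depth circuits. SIAM J. Comput., 2014.

[16] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.

[17] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT 2021.

[18] N. Limaye, K. Sreenivasaiah, S. Srinivasan, U. Tripathi, S. Venkitesh. A fixed-depth size-hierarchy theorem for AC⁰[⊕] via the coin problem. STOC 2019.

[19] J. Liu, K. Talwar. Private selection from private candidates. STOC 2019.

[20] R. O'Donnell, R. Servedio. Learning monotone decision trees in polynomial time. SIAM J. Comput., 2007.

[21] G. Qiao, W. Su, L. Zhang. Oneshot differentially private top-k selection. ICML 2021.

[22] A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 1995.

[23] B. Rossman. Criticality of regular formulas. CCC 2019.

[24] T. Sato, G. Barthe, M. Gaboardi, J. Hsu, S. Katsumata. Approximate span liftings: compositional semantics for relaxations of differential privacy. LICS 2019.

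[25] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT 2020.

[26] Y. Zhu, Y.-X. Wang. Improving sparse vector technique with Rényi differential privacy. NeurIPS 2020.
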